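\documentclass[review]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Fine}{\mathrm{Fine}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Memory required for cooperative equilibrium of patient reinforcement learners in repeated prisoner's dilemma with rare errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study equilibria of mutual reinforcement learning among deterministic memory-$n$ strategies in the repeated prisoner's dilemma.
Actions are misimplemented with a small probability $\epsilon$, and the discount factor satisfies $1-\epsilon^{4n+1}\leq\gamma\leq1$.
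The All-or-None strategy, which extends Win-stay Lose-shift, is known to sustain cooperation when $T+nP<(n+1)R$.
We prove that this bound is optimal for payoffs outside finitely many rational hyperplanes: when $T+nP>(n+1)R$, every symmetric equilibrium has long-run payoff $P+O(\epsilon)$.
In a donation game with irrational benefit-to-cost ratio $b/c$, the shortest memory that sustains full cooperation in strict symmetric equilibrium is therefore exactly $\lfloor c/(b-c)\rfloor+1$.
We also show that the exceptional payoffs cannot be ignored.
For $b/c=1+1/q$ with a large integer $q$, the shortest memory is $\Theta(\log\log q)$, although it is at least $q$ at all nearby irrational ratios.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
In the prisoner's dilemma, defection is the better action for each player, and yet both players prefer mutual cooperation to mutual defection.
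Repetition can resolve this conflict, because a defection can be punished later.
If players sometimes make mistakes, lasting cooperation also requires that punishments come to an end.
A player with finite memory must both punish and forgive on the basis of the last few rounds, and it is natural to ask how many rounds are needed.

Usui and Ueda \cite{UsuUed2021} considered two players who take turns learning optimal strategies against each other.
They solved the Bellman optimality equations for the sixteen deterministic memory-one strategies, and found that only All-$D$, Grim and Win-stay Lose-shift (WSLS) \cite{NowSig1993} form symmetric equilibria on open sets of parameters.
Of these three, only WSLS restores cooperation after a mistake.
It requires $T+P<2R$, however patient the players are.
Best responses among memory-one strategies under errors were computed in Ref.~\cite{KCB2021}, and Ueda \cite{Ued2023} gave a necessary condition and examples for memory two.

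The closest earlier work for general memory is by Hilbe, Martinez-Vaquero, Chatterjee and Nowak \cite{HMCN2017}.
They showed that the All-or-None strategy $\mathrm{AON}_n$ is an equilibrium of the donation game when $b/c\geq 1+1/n$, and they examined the memory-two strategies by computer.
This gives a sufficient memory length.
To our knowledge, it has not been determined whether any of the other $2^{4^n}-1$ strategies does better.
There are reasons to expect that one does.
Some strategies with memory two or three are cooperative Nash equilibria of every prisoner's dilemma when payoffs are replaced by their limits at zero error rate \cite{YBC2017,MurBae2020}.
That property, however, does not imply the Bellman optimality equations at a positive error rate.
Folk theorems with bounded recall \cite{HorOls2009,MaiOls2011,BCS2016} allow the recall to be as long as needed.
On the negative side, Cole and Kocherlakota \cite{ColKoc2005} found parameters of a game with imperfect monitoring for which finite memory reduces strongly symmetric equilibria to mutual defection.

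Here we answer the question for deterministic strategies, rare errors, and players who are patient relative to the error rate.
We first prove that, outside finitely many rational hyperplanes of payoffs, no memory-$n$ strategy improves on $\mathrm{AON}_n$.
Beyond its threshold, symmetric equilibria earn only the payoff of mutual defection as errors vanish (Theorem~\ref{thm:gap} and Corollary~\ref{cor:exact}).
We then show that this fails badly at some rational payoffs.
For $b/c=1+1/q$ with a large integer $q$, where $\mathrm{AON}_n$ needs $n\geq q$, we construct a strict, fully cooperative equilibrium with memory $O(\log\log q)$, and we prove a lower bound of the same order (Theorem~\ref{thm:rational}).

Section~\ref{sec:model} defines the game and the equilibria.
Section~\ref{sec:results} states the results and proves the lower bounds.
Section~\ref{sec:construction} gives the construction, with two technical steps placed in the appendices.
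Section~\ref{sec:conclusion} lists the questions that remain.

\section{Model}
\label{sec:model}
Players $1$ and $2$ choose $C$ or $D$ in each round, and $-a$ denotes the opponent of player $a$.
The outcomes, which we also call \emph{letters}, form the set $\Omega=\{CC,CD,DC,DD\}$.
In this order, the payoffs are
\begin{equation}
 r_1=(R,S,T,P),\qquad r_2=(R,T,S,P),
\end{equation}
with $T>R>P>S$ and $2R>T+S$.
The donation game is the case $(R,S,T,P)=(b-c,-c,b,0)$ with $b>c>0$.

A state $s\in\Omega^n$ lists the last $n$ outcomes, and $s\cdot\sigma$ is obtained from $s$ by deleting the oldest letter and appending $\sigma$.
A deterministic memory-$n$ strategy is a map $f_a:\Omega^n\to\{C,D\}$.
Each intended action is reversed independently with probability $\epsilon\in(0,1/2)$.
Payoffs and states are determined by the realized actions, which both players observe.
For a pair $f=(f_1,f_2)$, let $M$ be the transition matrix on $\Omega^n$.
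Let $\E^\alpha_{a,s}$ be the expectation over the realized letter $\sigma$ when player $a$ intends $\alpha$ and the opponent intends $f_{-a}(s)$.

For a discount factor $\gamma<1$, the Bellman optimality equation of player $a$ is
\begin{equation}
 Q_a^*(\alpha,s)=\E^\alpha_{a,s}\Big[r_a(\sigma)+\gamma\max_{\alpha'}Q_a^*(\alpha',s\cdot\sigma)\Big].
\end{equation}
The pair $f$ is an \emph{equilibrium} if $f_a(s)$ maximizes $Q_a^*(\cdot,s)$ for all $a$ and $s$.
It is \emph{strict} if all these maximizers are unique.
It is \emph{symmetric} if $f_2(s)=f_1(\pi s)$, where $\pi$ exchanges $CD$ and $DC$.
The equilibria of Ref.~\cite{UsuUed2021} are the strict symmetric ones with $n=1$ and no errors.

Let $V_a$ be the discounted value of $f$, and let $\bar f_a(s)$ be the action opposite to $f_a(s)$.
We define the \emph{margin}
\begin{equation}
 \Delta_a^\gamma(s):=\Big(\E^{f_a(s)}_{a,s}-\E^{\bar f_a(s)}_{a,s}\Big)\big[r_a(\sigma)+\gamma V_a(s\cdot\sigma)\big].
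 \label{eq:margin}
\end{equation}
By policy improvement \cite{Put1994}, $f$ is an equilibrium if and only if all margins are nonnegative, and it is strict if and only if all are positive.

Every entry of $M^n$ is at least $\epsilon^{2n}$.
The long-run average payoff $\rho_a$ is therefore independent of the initial state, and the Poisson equation
\begin{equation}
 \rho_a+h_a(s)=\E^{f_a(s)}_{a,s}\big[r_a(\sigma)+h_a(s\cdot\sigma)\big]
 \label{eq:poisson}
\end{equation}
determines $\rho_a$, and determines the relative value $h_a$ up to an additive constant.
We define $\Delta_a^1$ by replacing $\gamma V_a$ with $h_a$ in Eq.~(\ref{eq:margin}), and we use these margins to define equilibria for $\gamma=1$.
Since every state has positive stationary probability under every pair of strategies, these are the Nash equilibria for long-run average payoffs.

Throughout, we assume the patience condition
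\begin{equation}
 1-\epsilon^{4n+1}\leq\gamma\leq1.
 \label{eq:patient}
\end{equation}

\begin{lemma}
\label{lem:patient}
Under condition (\ref{eq:patient}), $|\Delta_a^\gamma(s)-\Delta_a^1(s)|\leq2n^2(T-S)\epsilon$.
\end{lemma}

\begin{proof}
Let $\gamma<1$, and let $u_t(s)$ be the expected payoff in round $t\geq0$ from $s$, minus $\rho_a$.
The bound on $M^n$ gives $|u_t|\leq(T-S)(1-\epsilon^{2n})^{\lfloor t/n\rfloor}$.
Up to additive constants, $h_a=\sum_tu_t$ and $\gamma V_a=\sum_t\gamma^{t+1}u_t$.
These two series differ by at most
\[
 (1-\gamma)(T-S)\sum_{t\geq0}(t+1)(1-\epsilon^{2n})^{\lfloor t/n\rfloor}\leq(1-\gamma)(T-S)n^2\epsilon^{-4n}.
\]
The margins differ by at most twice this amount.
\end{proof}

\begin{definition}
The \emph{required memory} $N$ of a game is the least $n$ for which some symmetric pair of deterministic memory-$n$ strategies has two properties.
It is a strict equilibrium for all sufficiently small $\epsilon$ and all $\gamma$ satisfying (\ref{eq:patient}), and $\rho_1=\rho_2\to R$ as $\epsilon\to0$.
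\end{definition}

Because $2R>T+S$, the second property means that the long-run frequency of $CC$ tends to one.
Our lower bounds do not use strictness.

\section{Results}
\label{sec:results}
In this section, constants in $O(\cdot)$ and the meaning of ``small $\epsilon$'' may depend on $n$ and on the payoffs.
We distinguish three cases, using the following arithmetic condition.

\begin{definition}
The game is \emph{$n$-resonant} if there are integers $v_R,v_S,v_T,v_P$, each of absolute value at most $15^{4^n}$, such that
\begin{equation}
 v_R+v_S+v_T+v_P=0,\qquad v_S\neq v_T,\qquad v_RR+v_SS+v_TT+v_PP=0.
 \label{eq:resonance}
\end{equation}
\end{definition}

For each $n$, the resonant payoffs lie on finitely many hyperplanes.
In the donation game, the last equation reads
\begin{equation}
 b\,(v_R+v_T)=c\,(v_R+v_S),
 \label{eq:donation}
\end{equation}
so a donation game with irrational $b/c$ is not $n$-resonant for any $n$.

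\subsection{Case 1: $T+nP<(n+1)R$}
The strategy $\mathrm{AON}_n$ cooperates if and only if each of the last $n$ letters is $CC$ or $DD$.
For $n=1$ it is WSLS.
The next statement is essentially due to Ref.~\cite{HMCN2017}, and we check it in our setting.

\begin{proposition}
\label{prop:aon}
If $T+nP<(n+1)R$, then $N\leq n$.
\end{proposition}

\begin{proof}
Without errors, two $\mathrm{AON}_n$ players reach $(CC)^n$ from every state.
Hence Eq.~(\ref{eq:poisson}), normalized by $h_a((CC)^n)=0$, is nonsingular at $\epsilon=0$, and its solution is continuous there.
At $\epsilon=0$ we have $\rho_a=R$ and $h_a(s)=-i(R-P)$, where $i\leq n$ is the number of rounds of $DD$ still to be played.
The margin is $(n+1)R-T-nP$ for $i=0$, and $P-S+(n-i+1)(R-P)$ for $i\geq1$.
Both are positive, and Lemma~\ref{lem:patient} completes the proof.
\end{proof}

\subsection{Case 2: $T+nP>(n+1)R$ without resonance}
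This case follows from a gap in the set of equilibrium payoffs, which also holds for asymmetric equilibria.

\begin{theorem}
\label{thm:gap}
Suppose that the game is not $n$-resonant.
There are $\kappa,\epsilon_0>0$ such that, for $\epsilon<\epsilon_0$ and $\gamma$ satisfying (\ref{eq:patient}), every equilibrium in deterministic memory-$n$ strategies satisfies
\begin{equation}
 \max_a\rho_a\geq\frac{T+nP}{n+1}-\kappa\epsilon
 \qquad\text{or}\qquad
 \max_a|\rho_a-P|\leq\kappa\epsilon.
 \label{eq:gap}
\end{equation}
\end{theorem}

Differences of relative values can diverge as $\epsilon\to0$.
We first show that, without resonance, they diverge for both players or for neither.

\begin{lemma}
\label{lem:transfer}
Suppose that the game is not $n$-resonant.
For small $\epsilon$, every pair of deterministic memory-$n$ strategies satisfies
\[
 |h_a(s)-h_a(s')|=O\big(|h_{-a}(s)-h_{-a}(s')|\big)
\]
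for all $a$, $s$ and $s'$.
\end{lemma}

\begin{proof}
There are finitely many choices, so we may fix the pair and the states $s\neq s'$.
Normalize $h_1(s')=h_2(s')=0$.
Eq.~(\ref{eq:poisson}) is then a nonsingular system of $4^n$ equations in $\rho_a$ and the other values of $h_a$, and its matrix is the same for both players.
Cramer's rule gives
\begin{equation}
 h_a(s)=\frac{\sum_{\sigma\in\Omega}r_a(\sigma)\Pi_\sigma(\epsilon)}{\Pi(\epsilon)}.
 \label{eq:cramer}
\end{equation}
Here $\Pi$ is the determinant of the system, and $\Pi_\sigma$ is obtained by replacing the column of $h_a(s)$ with the probabilities of the letter $\sigma$.
These are integer polynomials that do not depend on $a$ or on the payoffs.
Constant payoffs give $h_a=0$, so $\sum_\sigma\Pi_\sigma=0$.

Measure a polynomial by the sum of the absolute values of its coefficients.
This norm is submultiplicative.
In a row of the determinant $\Pi_\sigma$, the coefficient of $\rho_a$ contributes $1$, the identity matrix at most $1$, the matrix $M$ at most $9$, and the replaced column at most $4$.
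The norm of a determinant is at most the product of these row sums.
Every coefficient of $\Pi_\sigma$ is therefore at most $15^{4^n}$ in absolute value.

Let $v_\sigma$ be the coefficient of $\epsilon^j$ in $\Pi_\sigma$.
The coefficients of $\epsilon^j$ in the two numerators in Eq.~(\ref{eq:cramer}) are
\[
 v_{CC}R+v_{CD}S+v_{DC}T+v_{DD}P,\qquad v_{CC}R+v_{CD}T+v_{DC}S+v_{DD}P.
\]
If either vanishes, the absence of resonance forces $v_{CD}=v_{DC}$, and then both vanish.
So the two numerators are both zero or have the same order at $\epsilon=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Normalize $\min_sh_a(s)=0$ for each player.
By Lemma~\ref{lem:patient} and Eq.~(\ref{eq:poisson}), for either action $\alpha$,
\begin{equation}
 \rho_a+h_a(s)\geq\E^\alpha_{a,s}\big[r_a(\sigma)+h_a(s\cdot\sigma)\big]-O(\epsilon).
 \label{eq:ineq}
\end{equation}
Let $\sigma$ now denote the letter in which $a$ plays $\alpha$ and the opponent plays $f_{-a}(s)$.
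Dropping nonnegative terms gives
\begin{equation}
 \rho_a+h_a(s)\geq r_a(\sigma)+(1-\epsilon)^2h_a(s\cdot\sigma)-O(\epsilon).
 \label{eq:step}
\end{equation}

Put $z=(DD)^n$.
Start at a minimizer of $h_1$, and follow the error-free path on which player $1$ always defects against $f_2$.
This path visits at most $4^n$ states, so Eq.~(\ref{eq:step}) shows by induction that $h_1=O(1)$ on all of them.
The path ends in a cycle.
Summing Eq.~(\ref{eq:step}) around the cycle shows that $\rho_1$ is at least the mean payoff of player $1$ on the cycle, minus $O(\epsilon)$.

If the periodic play contains no $n+1$ consecutive letters $DD$, at least a fraction $1/(n+1)$ of its rounds pay $T$, and the others pay $P$.
The first alternative in (\ref{eq:gap}) then holds.
Otherwise the path visits $z$ and player $2$ defects there, so $h_1(z)=O(1)$ and $f_2(z)=D$.
The same argument applies to the other player.
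We may therefore assume that
\[
 f_1(z)=f_2(z)=D,\qquad h_1(z)=O(1),\qquad h_2(z)=O(1).
\]

Apply Eq.~(\ref{eq:ineq}) at $z$ with $\alpha=C$.
For player $1$ it gives $h_1(z\cdot CD)=O(1)$ and $h_1(z\cdot CC)=O(1/\epsilon)$.
For player $2$ it gives $h_2(z\cdot DC)=O(1)$.
Lemma~\ref{lem:transfer}, applied to $z\cdot DC$ and $z$, then gives $h_1(z\cdot DC)=O(1)$.
Eq.~(\ref{eq:poisson}) at $z$ now yields
\begin{align*}
 \rho_1={}&P+O(\epsilon)+\epsilon(1-\epsilon)\big[h_1(z\cdot CD)+h_1(z\cdot DC)-2h_1(z)\big]\\
 &+\epsilon^2\big[h_1(z\cdot CC)-h_1(z)\big]\\
 ={}&P+O(\epsilon).
\end{align*}
The same holds for $\rho_2$.
\end{proof}

\begin{corollary}
\label{cor:exact}
(i) Suppose that $T+nP>(n+1)R$ and that the game is not $n$-resonant.
For small $\epsilon$ and $\gamma$ satisfying (\ref{eq:patient}), every symmetric equilibrium in deterministic memory-$n$ strategies has payoff $P+O(\epsilon)$.

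(ii) If the game is not $n$-resonant for any $n$, then
\begin{equation}
 N=\left\lfloor\frac{T-R}{R-P}\right\rfloor+1.
\end{equation}
In particular, $N=\lfloor c/(b-c)\rfloor+1$ in a donation game with irrational $b/c$.
\end{corollary}

\begin{proof}
A symmetric pair has $\rho_1=\rho_2\leq R$, which excludes the first alternative in (\ref{eq:gap}) and proves (i).
In (ii), the equality $T+nP=(n+1)R$ never holds, because it is a relation of the form (\ref{eq:resonance}).
The formula follows from (i) and Proposition~\ref{prop:aon}.
\end{proof}

\subsection{Case 3: $T+nP>(n+1)R$ with resonance}
One might expect that the resonance condition is only an artifact of the proof.
The next theorem shows that it is not.

\begin{theorem}
\label{thm:rational}
There is an absolute constant $\kappa_0$ such that, for every sufficiently large integer $q$, the donation game with $b=q+1$ and $c=q$ satisfies
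\begin{equation}
 \log_4\log_{15}\frac{q+1}{2}\leq N\leq\kappa_0\log\log q.
\end{equation}
\end{theorem}

\begin{proof}[Proof of the lower bound]
The bound is clear if $N\geq q$.
If $N<q$, then $T+NP>(N+1)R$, so the game is $N$-resonant by Corollary~\ref{cor:exact}(i).
Since $v_S\neq v_T$, Eq.~(\ref{eq:donation}) shows that $v_R+v_S$ is a nonzero multiple of $q+1$.
Hence $q+1\leq2\cdot15^{4^N}$.
\end{proof}

The upper bound is proved in Section~\ref{sec:construction}.
It also shows that the bound $15^{4^n}$ in the definition of resonance cannot be replaced by $2^{2^{o(n)}}$ in Theorem~\ref{thm:gap}.

\subsection{Summary}
Table~\ref{table:summary} collects the values of the required memory.
For example, if $b/c<4/3$ is irrational, none of the $2^{64}$ deterministic memory-three strategies forms a cooperative symmetric equilibrium for small $\epsilon$ under condition (\ref{eq:patient}).

\begin{table}[tb]
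\centering
\begin{tabular}{|l|c|} \hline
 payoffs & required memory $N$ \\ \hline
 not $n$-resonant for any $n$ & $\lfloor(T-R)/(R-P)\rfloor+1$ \\
 donation game, $b/c=1+1/q$, $q$ irrational & $\lfloor q\rfloor+1$ \\
 donation game, $b/c=1+1/q$, $q$ a large integer & $\Theta(\log\log q)$ \\ \hline
\end{tabular}
\caption{Required memory for deterministic strategies, rare errors and patient players.}
\label{table:summary}
\end{table}

The role of arithmetic can be understood as follows.
When $T+nP>(n+1)R$, a symmetric equilibrium cannot resume cooperation by itself after $n$ rounds of mutual defection, because a defector would exploit this.
Only an error can end the deadlock.
A deliberate error must not pay, and a player who errs can always return to the deadlock.
To leading order in $1/\epsilon$, her error must therefore be worth exactly nothing to her, while it benefits her opponent.
This exact cancellation is a rational relation among the payoffs.

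\section{Construction for resonant payoffs}
\label{sec:construction}
Let $b=q+1$, $c=q$ and $\theta=q+1/2$, with $q$ a large integer.
From now on, $O(\cdot)$ and $o(\cdot)$ refer to $q\to\infty$ and are uniform over states, while $O_q(\cdot)$ refers to $\epsilon\to0$ at fixed $q$.

We call $DC$ a \emph{payment} by player $2$, and $CD$ a payment by player $1$.
Put $\tau(DC)=1$, $\tau(CD)=-1$ and $\tau(CC)=\tau(DD)=0$, and let $w(\sigma)$ be half the number of defections in $\sigma$.
Then
\begin{equation}
 r_1=1-w+\theta\tau,\qquad r_2=1-w-\theta\tau.
 \label{eq:payoffs}
\end{equation}

The strategy uses errors to climb a ladder of $O(\log q)$ cycles from mutual defection to mutual cooperation.
The leading-order value of one player roughly doubles at each rung, while that of the other player stays fixed.
Recent play only has to identify a position on this ladder, which takes $O(\log\log q)$ rounds.
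Writing the state into recent play is a familiar device in folk theorems with bounded recall \cite{HorOls2009,BCS2016}.
Letting a player pay for her own error is the idea behind contrite Tit-for-Tat \cite{Boy1989}.

\subsection{The cycles}
Start from $2q+1$, and repeatedly replace the current odd integer $t$ by the odd one of $(t\pm1)/2$.
Stop at the first value $p\leq(\log q)^2$.
In reverse order, this gives odd integers with
\begin{equation}
 p_0=p,\qquad p_{j+1}=2p_j+\delta_j\quad(\delta_j=\pm1),\qquad p_k=2q+1=2\theta.
 \label{eq:ladder}
\end{equation}
Put $x_j=p_j/p$.
Then $p=\Theta((\log q)^2)$, $k=O(\log q)$, $x_0=1$, $x_j=\Theta(2^j)$, and $2^k=\Theta(q/p)$.
Put
\[
 d=\lceil\log_2((k+1)p)\rceil,\qquad \ell=100(3d+5),\qquad J=\lceil4p/\ell\rceil,\qquad L=J\ell.
\]
Thus $\ell=O(\log\log q)$, $2\leq J\leq p$, and $4p\leq L\leq5p$.

Give each pair $(j,i)$ with $0\leq j\leq k$ and $1\leq i\leq J$ its own name of $d$ bits.
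Its \emph{block} is a word of $\ell$ letters, made of a head and a tail.
The head is $DD\ DD\ CC\ DC\ CD$ followed by the name, with $0$ written as $DD\ CC\ CC$ and $1$ as $CC\ DD\ CC$.
The tail consists of letters $CC$.
There is one exception: in block $(k,1)$, the fifth letter is $CC$ instead of $CD$.

The cycle $A_j$ is the cyclic word formed by the blocks $(j,1),\dots,(j,J)$, and $B_j:=\pi A_j$.
All blocks of all these cycles are distinct.
Payments cancel around $A_j$ for $j<k$, while player $2$ makes one net payment around $A_k$.
Each cycle has $H:=L/100$ head positions.
Let $w_j$ be the sum of $w$ around $A_j$.
Then $1\leq w_j\leq H\leq p/20$, and $w_j$ is an integer for $j<k$.

\subsection{The automaton}
\label{sec:automaton}
We first describe the pair of strategies as an automaton, in which each node prescribes a letter.
For a node or state $s$, we write $s^0$ for its successor without error, $s^a$ for its successor after an error of player $a$ alone, and $s^{12}$ for its successor after a double error.
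The automaton is invariant under exchange of the players, so we omit the rules for $B_j$.

There is a node for each position of $A_j$ and of $B_j$, and error-free play follows the cycle.
There are also two cycles of length one: $Z$ prescribes $DD$, and $G$ prescribes $CC$.
A dead node $\bot$ prescribes $DD$ and is absorbing.
All other nodes lie in \emph{corridors}.
A corridor is a chain of nodes that prescribes a given word and then enters a cycle at its first position.
With $\beta_j$ the last block of $A_j$, we use the corridors
\begin{align*}
 \In(A_j)&:\ (DC)^4\,\beta_j\ \text{ into }A_j,\\
 \Fine_i(A_j)&:\ (CD)^i\,\beta_j\ \text{ into }A_j\qquad(3\leq i\leq30),\\
 \In(G)&:\ (CC)^\ell\ \text{ into }G,
\end{align*}
and the corridors into $G$ described in the second rule below.
Errors are treated as follows.
\begin{enumerate}
\item At $Z$, a single error of player $2$ leads to $\In(A_0)$, and a single error of player $1$ leads to $\In(B_0)$.
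\item At $G$, a double error leads to $\In(G)$.
A single error leads to a \emph{tolerant} corridor into $G$, which prescribes two payments by the erring player and then $(CC)^\ell$.
At a node $s$ of a tolerant corridor, a single error leads to a corridor into $G$ that is not tolerant.
It prescribes the payments still due at $s^0$, then two payments by the player who has just erred, and then $(CC)^\ell$.
\item At tail positions of $A_j$, single errors lead to the destinations in Table~\ref{table:errors}.
\item Every other error leads to $\bot$.
\end{enumerate}

\begin{table}[tb]
\centering
\begin{tabular}{|c|c|c|c|} \hline
 cycle & erring player & number of tail positions & destination \\ \hline
 $A_j$, $j<k$ & $2$ & $p$ & $\In(A_{j+1})$ \\
 & $2$ & $w_j-\delta_j$ & $\In(A_0)$ \\
 & $2$ & the rest & $\In(A_j)$ \\
 & $1$ & $w_j$ & $\In(B_0)$ \\
 & $1$ & $p-2w_j+\delta_j-2H$ & $\bot$ \\
 & $1$ & the rest & $\Fine_i(A_j)$ \\ \hline
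 $A_k$ & $2$ & all & $\In(A_k)$ \\
 & $1$ & $p-2H$ & $\In(G)$ \\
 & $1$ & the rest & $\Fine_i(A_k)$ \\ \hline
\end{tabular}
\caption{Single errors at tail positions. The size $i$ of a fine may depend on the position.}
\label{table:errors}
\end{table}

A row of the table with an explicit count $t$ is spread evenly: the first $i$ blocks contain $\lfloor it/J\rfloor$ of its positions.
This is possible, because the explicit counts are nonnegative and, for each player, occupy at most $1.1p/J+2<0.99\ell$ positions of a block.
We call a single error on $A_j$ an \emph{exit} if it occurs in a head or belongs to a row with an explicit count.
There are exactly $2p$ exits for $j<k$, and exactly $p$ for $j=k$.
All other single errors lead back to $A_j$.

It remains to choose the fines.
For this purpose we define an account $\phi$ on the nodes.
Put $\phi=0$ at $\bot$, $Z$ and $G$, and put $\phi=9/2$ at the first position of $A_j$ and $\phi=-9/2$ at that of $B_j$.
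Extend $\phi$ to all cycles and corridors by
\begin{equation}
 \phi(s^0)=\phi(s)+\tau(s)-\lambda(s).
 \label{eq:phi}
\end{equation}
Here $\tau(s)$ refers to the letter prescribed at $s$, and $\lambda$ is $1/L$ on $A_k$, $-1/L$ on $B_k$, and zero elsewhere.
On $A_j$ we have $4\leq\phi\leq13/2$, and $9/2\leq\phi(s^0)\leq11/2$ if $s$ is a tail position.
The corridor $\In(A_j)$ starts at $\phi=1/2$, and $\Fine_i(A_j)$ starts at $\phi=9/2+i$.

For any function $v$, write
\[
 \partial v(s):=v(s^1)+v(s^2)-2v(s^0).
\]
We claim that the fines can be chosen so that $\Phi_j:=\sum_{s\in A_j}\partial\phi(s)$ satisfies
\begin{equation}
 \Phi_j=0\quad(j<k),\qquad 0\leq\Phi_k<1.
 \label{eq:balance}
\end{equation}
Indeed, $\Phi_j$ is a sum of $2L$ terms $\phi(s^a)-\phi(s^0)$.
A fine of size $i$ contributes between $i-1$ and $i$, and there are between $3L/4$ and $L$ fines.
Every other term lies in $[-7,0]$, and the $L$ terms of player $2$ are at most $-3$.
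So $\Phi_j\leq0$ if all fines are $3$, and $\Phi_j>0$ if all are $30$.
Raising the fines one unit at a time, we reach $0\leq\Phi_j<1$.
For $j<k$, the errors leading to $\bot$ contribute half-integers, and all other errors contribute integers.
The former number $p-2w_j+\delta_j$, which is even.
Hence $\Phi_j$ is an integer, and so it is zero.

\subsection{Implementation with finite memory}
Put $n=4\ell=O(\log\log q)$.
A \emph{key} is one of the following words of length $\ell$, each of which has an associated node.
The word $(DD)^\ell$ has node $Z$, the word $(CC)^\ell$ has node $G$, and a block of $A_j$ or $B_j$ has as its node the position that follows it on the cycle.

Given $s\in\Omega^n$, find the latest occurrence of a key in $s$, and run the automaton from its node on the remaining letters.
Let $[s]$ be the resulting node, with $[s]=\bot$ if $s$ contains no key.
Define $f(s)=(f_1(s),f_2(s))$ to be the letter prescribed at $[s]$.
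This is a symmetric pair of deterministic memory-$n$ strategies.
We call $s$ \emph{dead} if $[s]=\bot$.

\begin{lemma}
\label{lem:memory}
If $s$ is not dead, then $[s\cdot\sigma]$ is the successor of $[s]$ in the automaton under the letter $\sigma$.
If $s$ is dead and $\sigma\neq CC$, then $[s\cdot\sigma]\in\{\bot,Z\}$.
\end{lemma}

The proof is in \ref{app:memory}.
In particular, error-free play from a dead state reaches $Z$ within $\ell$ rounds.
The cycles of the error-free dynamics on $\Omega^n$ are thus exactly $Z$, $G$, $A_j$ and $B_j$.
Let $K(s)$ be the cycle reached from $s$.
We regard functions on nodes as functions on states through $[s]$.

\subsection{The relative values}
Put $m=(w_k+\theta)/(p-2H)$.
Since $p-2H\geq0.9p$ and $w_k=o(\theta)$, we have $0<m<x_k$.
Define $X=(X_1,X_2)$ by
\[
 X(s)=(0,0),\quad(x_j,0),\quad(0,x_j),\quad(m,m)
 \qquad\text{for}\qquad K(s)=Z,\quad A_j,\quad B_j,\quad G,
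\]
respectively.
We claim that every cycle $K$ satisfies
\begin{equation}
 \sum_{s\in K}\partial X_a(s)=\sum_{s\in K}\big(1-r_a(f(s))\big)\qquad(a=1,2).
 \label{eq:leading}
\end{equation}
Both sides are $1$ for $Z$ and $0$ for $G$.
On $A_j$, only exits contribute to the left side.
By Table~\ref{table:errors} and Eq.~(\ref{eq:ladder}),
\begin{align*}
 \sum_{s\in A_j}\partial X(s)&=\big(px_{j+1}+w_j-\delta_j-2px_j,\ w_j\big)=(w_j,\ w_j)\qquad(j<k),\\
 \sum_{s\in A_k}\partial X(s)&=\big((p-2H)m-px_k,\ (p-2H)m\big)=(w_k-\theta,\ w_k+\theta).
\end{align*}
By Eq.~(\ref{eq:payoffs}), this proves the claim.
The identity $px_k=2\theta$ in the second line is where the resonance is used.

Because of Eq.~(\ref{eq:leading}), the equation
\begin{equation}
 1+Y_a(s)=r_a(f(s))+Y_a(s^0)+\partial X_a(s)
 \label{eq:Y}
\end{equation}
has a solution $Y_a$ on $\Omega^n$, with one free constant for each cycle.
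Put $\phi_2=\phi$, $\phi_1=-\phi$ and $\psi_a=Y_a-\theta\phi_a$.
We choose the constants so that $\psi_a=0$ at the first position of every cycle.
Define
\begin{equation}
 F_a(K):=\frac1{|K|}\sum_{s\in K}\Big[\partial Y_a(s)+X_a(s^0)-X_a(s^1)-X_a(s^2)+X_a(s^{12})\Big].
 \label{eq:F}
\end{equation}

Let $K_t$ be the continuous-time Markov chain on the cycles in which each $s\in K$ and each player $a$ contribute a jump from $K$ to $K(s^a)$ at rate $1/|K|$.
The cycle $G$ is absorbing and can be reached from every cycle.
Let $t_G$ be the absorption time, and put
\begin{equation}
 \eta_a(K):=\E_K\int_0^{t_G}\big(F_a(K_t)-F_a(G)\big)\,dt.
 \label{eq:eta}
\end{equation}

\begin{lemma}
\label{lem:expansion}
We have $\rho_a=1+O_q(\epsilon)$ and, up to an additive constant,
\[
 \frac{h_a(s)}{1-2\epsilon}=\frac{X_a(s)}{\epsilon}+\theta\phi_a(s)+\psi_a(s)+\eta_a(K(s))+O_q(\epsilon).
\]
\end{lemma}

This is a two-time-scale expansion of a standard kind \cite{AFH2013}, and we prove it in \ref{app:expansion}.
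We now show that the account $\phi$ dominates the terms of order one.

\begin{lemma}
\label{lem:small}
Uniformly over states and cycles, $X_a$, $\psi_a$ and $\eta_a$ are $o(q)$.
\end{lemma}

\begin{proof}
Clearly $X_a=O(2^k)$.
Eqs.~(\ref{eq:payoffs}), (\ref{eq:phi}) and (\ref{eq:Y}) give
\begin{equation}
 \psi_a(s)-\psi_a(s^0)=\partial X_a(s)-w(f(s))-(-1)^a\theta\lambda(s).
 \label{eq:psi}
\end{equation}
On $A_j$ each such increment is $O(2^j)$, since $\theta/L=O(2^k)$, and the increments sum to zero around the cycle.
The exits are spread evenly, and all blocks have the same sum of $w$, apart from a difference of $1/2$ in block $(k,1)$.
The increments over the first $i$ blocks therefore sum to $O(2^j)$ for every $i$.
Hence $\psi_a=O(\ell2^j)$ on $A_j$.

Corridors have length at most $\ell+30$.
Eq.~(\ref{eq:psi}) thus gives $\psi_a=O(\ell2^j)$ on corridors into $A_j$, and $\psi_a=O(\ell2^k)$ on corridors into $G$.
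On tolerant corridors $\partial X_a=0$, so $\psi_a=O(1)$ there.
On dead states $\partial X_a=0$ by Lemma~\ref{lem:memory}, so $\psi_a=O(\ell)$ there.

Insert these bounds in Eq.~(\ref{eq:F}).
The account contributes $\pm\theta\Phi_j/L$ to $F_a(A_j)$.
By Eq.~(\ref{eq:balance}), this is zero for $j<k$ and $O(2^k)$ for $j=k$.
At $Z$ and $G$ it contributes nothing, by symmetry.
All four successors of $G$ have the same value of $X$.
We obtain
\begin{equation}
 F_a(A_j),\,F_a(B_j)=O(\ell2^j),\qquad F_a(Z)=O(\ell),\qquad F_a(G)=O(1).
 \label{eq:Fbound}
\end{equation}

Next we bound the time that $K_t$ spends at level $j$, that is, in $A_j$ or $B_j$.
Let each exit end a stay, even if it leads to the same level.
Exits occur at rate at least $p/L\geq1/5$, so a stay has mean length at most $5$.
For $j<k$, half of the exits lead to level $j+1$.
At level $k$, more than half lead to $G$.
Each stay at level $j$ is therefore followed by an uninterrupted climb to $G$ with probability at least $2^{j-k-1}$.
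So the expected number of stays at level $j$, and the expected total time there, are $O(2^{k-j})$.
A stay at $Z$ has mean length $1/2$ and is followed by a stay at level $0$, so the expected time at $Z$ is $O(2^k)$.

Combining this with Eq.~(\ref{eq:Fbound}) gives $\eta_a=O(\ell k2^k)$.
This bound also covers $X_a$ and $\psi_a$, and
\[
 \ell k2^k=O\left(\frac{q\log\log q}{\log q}\right)=o(q). \qedhere
\]
\end{proof}

\subsection{The incentives}
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rational}]
In this game, cooperating costs a player $q$ whatever the opponent does.
Hence
\[
 \frac{\Delta_a^1(s)}{1-2\epsilon}=\pm q+(1-\epsilon)\big[h_a(s^0)-h_a(s^a)\big]+\epsilon\big[h_a(s^{-a})-h_a(s^{12})\big],
\]
with the plus sign if $f_a(s)=D$ and the minus sign if $f_a(s)=C$.
By Lemma~\ref{lem:expansion}, this tends to $+\infty$ as $\epsilon\to0$ if $X_a(s^a)<X_a(s^0)$.
If $X_a(s^a)=X_a(s^0)$, Lemmas~\ref{lem:expansion} and \ref{lem:small} give
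\begin{equation}
 \frac1q\lim_{\epsilon\to0}\Delta_a^1(s)=\pm1+\phi_a(s^0)-\phi_a(s^a)+o(1).
 \label{eq:limit}
\end{equation}
We check that every single error of player $a$ either lowers $X_a$, or leaves $X_a$ unchanged and makes the right side of Eq.~(\ref{eq:limit}) at least $1/2-o(1)$.
By symmetry, the following cases suffice.
\begin{enumerate}
\item \emph{Dead states.}
The prescribed action is $D$, and $X_a=\phi_a=0$ at both $s^0$ and $s^a$.
\item \emph{The node $Z$.}
The prescribed action is $D$, $X_a$ remains zero, and $\phi_a(s^0)-\phi_a(s^a)=-1/2$.
\item \emph{The cycle $A_j$.}
An error of player $2$ keeps $X_2=0$, and $\phi(s^0)-\phi(s^2)\geq4-1/2$.
An error of player $1$ that leads to $\bot$, $\In(B_0)$ or $\In(G)$ lowers $X_1$, because $x_j>0$ and $m<x_k$.
A fine of size $i$ keeps $X_1$, and $\phi_1(s^0)-\phi_1(s^1)\geq i-1\geq2$.
\item \emph{Corridors into $A_j$.}
An error of player $1$ lowers $X_1$ to zero.
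An error of player $2$ keeps $X_2=0$, and $\phi(s^0)-\phi(s^2)=\phi(s^0)\geq3/2$.
\item \emph{The node $G$ and the tolerant corridors.}
A single error keeps $X_a=m$, and $\phi_a(s^0)-\phi_a(s^a)=2$.
\item \emph{The other corridors into $G$.}
An error lowers $X_a$ from $m$ to zero.
\end{enumerate}

Fix $q$ large enough.
Then every margin $\Delta_a^1(s)$ has a positive, possibly infinite, limit as $\epsilon\to0$.
By Lemma~\ref{lem:patient}, $f$ is a strict equilibrium for all small $\epsilon$ and all $\gamma$ satisfying (\ref{eq:patient}).
By Lemma~\ref{lem:expansion}, $\rho_a\to1=R$.
Therefore $N\leq4\ell=O(\log\log q)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We asked how far the condition $T+P<2R$ for WSLS can be relaxed by longer memory, when strategies are deterministic, errors are rare, and condition (\ref{eq:patient}) holds.
For payoffs that are not $n$-resonant, the exact condition for a cooperative symmetric equilibrium is $T+nP<(n+1)R$.
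For $b/c=1+1/q$ with a large integer $q$, the required memory falls to $\Theta(\log\log q)$.
The latter result is asymptotic: the constants are large, and the admissible error rate depends on $q$.

Several questions remain: (i) the leading constant in Theorem~\ref{thm:rational}, (ii) the required memory at other resonant payoffs, and (iii) the corresponding bounds when $\gamma$ is fixed and $\epsilon$ tends to zero.
Our results concern the fixed points of mutual reinforcement learning, and we have not studied which of them the learning process reaches.

\appendix
\section{Proof of Lemma~\ref{lem:memory}}
\label{app:memory}
Suppose first that $s$ is dead.
If no key ends at the new letter $\sigma$, the latest key is either unchanged or forgotten, so $s\cdot\sigma$ is dead.
The only key that does not end in $CC$ is $(DD)^\ell$.
This proves the second statement.

Now suppose that $s$ is not dead, and write its end as $UW$, where $U$ is the latest key.
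Whenever the run from the node of $U$ arrives at the node of a key, the last $\ell$ letters form that key.
So the run on $W$ contains no such arrival.
Thus $W$ has one of the following forms, where each part of a block or corridor is a proper prefix, possibly empty.
\begin{itemize}
\item If $U$ is a block, $W$ is a part of the next block, possibly followed by a single error in its tail and a part of a corridor.
\item If $U=(DD)^\ell$, $W$ is empty, or is a single error followed by a part of a corridor.
\item If $U=(CC)^\ell$, $W$ consists of at most two erroneous letters, each followed by a part of a corridor into $G$. It contains at most one $DD$.
\end{itemize}
In each case $|W|<3\ell$, so $s\cdot\sigma$ still contains $UW\sigma$.
If no key ends at $\sigma$, the first statement follows.
Otherwise that key $U'$ is a proper suffix of $UW\sigma$, and we must show that the automaton moves to the node of $U'$.

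Suppose that $U'=(DD)^\ell$.
Then $UW$ ends in $\ell-1$ letters $DD$, which requires that $U=(DD)^\ell$ and that $W$ is empty.
The automaton moves from $Z$ to $Z$.

Suppose that $U'=(CC)^\ell$.
Then $UW$ ends in $\ell-1$ letters $CC$.
Runs of $CC$ that start in a block are shorter than this, and a $CC$ produced by an error during a payment is isolated.
In each corridor into $G$, the final word $(CC)^\ell$ follows a letter other than $CC$.
So $[s]$ is either $G$ or the last node of such a corridor, and $\sigma=CC$ leads to $G$.

Finally, suppose that $U'$ is a block.
It starts with $DD\ DD\ CC$.
After the first position of $UW$, this pattern occurs only where the automaton starts to play a block.
If that block had been interrupted without reaching $\bot$, the tail of $U'$ would contain $CD$ or $DC$, which is impossible.
So the first $\ell-1$ letters of $U'$ were played as prescribed.
The letter $\sigma=CC$ completes the block and leads to its node. \qed

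\section{Proof of Lemma~\ref{lem:expansion}}
\label{app:expansion}
Fix a player and omit the index.
Write $r(s)=r_a(f(s))$.
In this donation game, the expected payoff at $s$ is $(1-2\epsilon)r(s)+\epsilon$.
Hence $\rho=(1-2\epsilon)\tilde\rho+\epsilon$ and $h=(1-2\epsilon)\tilde h$, where $\tilde\rho+\tilde h=r+M\tilde h$.

The transition matrix is $M=M_0+\epsilon\partial+\epsilon^2M_2$, with
\[
 M_0v(s)=v(s^0),\qquad M_2v(s)=v(s^0)-v(s^1)-v(s^2)+v(s^{12}).
\]
We have $M_0X=X$.
The function $Y'(s)=Y(s)+\eta(K(s))$ also solves Eq.~(\ref{eq:Y}).

Let $\Lambda$ be the generator of $K_t$.
Eq.~(\ref{eq:eta}) gives $\Lambda\eta(K)=F(G)-F(K)$ for every cycle $K$, including $G$.
The average of $\partial Y'+M_2X$ over $K$ is therefore $F(K)+\Lambda\eta(K)=F(G)$.
Consequently there is a function $\zeta$, independent of $\epsilon$, with
\[
 \zeta-M_0\zeta=\partial Y'+M_2X-F(G).
\]
For $g=X/\epsilon+Y'+\epsilon\zeta$, collecting powers of $\epsilon$ gives
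\[
 r+Mg-g=1+\epsilon F(G)+O_q(\epsilon^2).
\]
Averaging over the stationary distribution yields $\tilde\rho=1+\epsilon F(G)+O_q(\epsilon^2)$.
This proves the statement on $\rho$, and it shows that
\begin{equation}
 (\tilde h-g)-M(\tilde h-g)=O_q(\epsilon^2).
 \label{eq:residual}
\end{equation}

The expected hitting time of $(CC)^n$ is $O_q(1/\epsilon)$ from every state.
To see this, note that play from $s$ reaches the cycle $K(s)$ in $O_q(1)$ rounds with probability $1-O_q(\epsilon)$.
On a cycle $K$, the next error arrives after $O_q(1/\epsilon)$ rounds on average.
It is a single error of a given player at a given position with probability tending to $1/(2|K|)$.
At most $k+2$ suitable errors lead to $G$.
Thus play reaches $(CC)^n$ within $O_q(1/\epsilon)$ rounds with probability bounded away from zero, uniformly in $s$ and in small $\epsilon$.

Summing Eq.~(\ref{eq:residual}) along the chain up to this hitting time and taking expectations, we find that $\tilde h-g$ is constant up to $O_q(\epsilon)$.
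Since $Y=\theta\phi_a+\psi_a$, the lemma follows. \qed

\end{document}
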